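# Beyond Plug-in Calibration: Optimal Local Coverage in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A client running constant-step decentralized SGD can have a non-Gaussian error, so a confidence interval built on its own iterate has to learn the gradient-noise law. Li, Lei and Wu (2026) do this with a hybrid resampling reference. With $M$ calibration gradients on three-dimensional tori, they guarantee coverage error $O((\log M/M)^{5/14})$ for bounded noise, and $O((\log M/M)^{1/2})$ if the noise also has a smooth density. We determine the optimal order, network by network. We first show that communication smooths the local error even when the noise is discrete. This removes every inverse residual-variance factor from their coverage theorem and lowers the error of their interval to $O(1/M)$ under four moments. We then give a level correction whose error under $r\ge3$ moments is $O(MA_M^{-r})$, where $A_M\in[\sqrt M,M]$ is computed from the filter weights, and we prove a matching lower bound. On $d$-dimensional tori in the local regime the optimal order is $M^{1-rd/(d+2)}$. It becomes $M^{1-r/2}$ when consensus carries a fixed share of the variance. For bounded noise, every polynomial order is attainable.

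## 1 Introduction

In decentralized stochastic gradient descent (DSGD), the error of one client is a weighted sum of past gradient noise from the whole network. Li, Lei and Wu (2026), hereafter LLW, show that on large networks a few of these weights can stay macroscopic. The error is then non-Gaussian, and no fixed number of noise moments suffices to calibrate it at all levels. Their remedy resamples the terms with large weights and substitutes a Gaussian for the others.

Their coverage theorem draws its smoothness from that Gaussian. If the Gaussian has variance share $v$, the replacement error is divided by $v^{3/2}$ and the estimation errors by $v^{1/2}$. Resampling more terms therefore inflates part of the bound, unless the noise has a smooth density. Their argument also bounds the coverage error by the estimation error, so it cannot give a rate below $M^{-1/2}$. We remove both obstacles and identify the one that remains: shocks too rare to appear in the calibration sample.

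**Contributions.**

- *Smoothing by communication.* If the positive mixing weights are bounded below, the small filter weights smooth every noise law. No spectral gap or transitivity is required (Lemma 1).
- *Coverage without residual variance.* On these networks, the bound of LLW's Theorem 4 holds with all powers of $v$ deleted, up to an exponentially small term. The estimates may still depend on the trajectory (Theorem 2).
- *Optimal calibration.* With fresh gradients, the hybrid interval has error $O(1/M)$ and a corrected interval has error $O(MA_M^{-r})$ (Theorem 3).
- *A lower bound on each network.* The order $MA_M^{-r}$ cannot be improved (Theorem 4). On tori it passes through an explicit transition between local and consensus regimes (Corollary 5).

**Scope and related work.** We use the scalar quadratic model of LLW's coverage theorem. The filter, the hybrid reference and the comparison with a fixed oracle are theirs. Schick and Wefelmeyer (2004) estimate expectations of smooth functions of a weighted innovation series at the root-$M$ rate, assuming summable weights. We treat distribution functions, uniformly over weights that need not be uniformly summable. Lemma 1 verifies a truncated-variance condition of the kind Orey (1968) used for infinitely divisible laws.

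Adjusting a nominal level goes back to Loh (1987) and Beran (1990). The order $1/M$ for plug-in prediction limits, and its improvement by calibration, are classical in regular parametric models (Hall, Peng and Tajvidi, 1999). Our correction combines two known ideas. One is the generalized jackknife (Schucany, Gray and Owen, 1971; Jiao and Han, 2020; Koltchinskii, 2022). The other is the observation of Gibbs and Candès (2021) that a level recursion has exact marginal coverage at stationarity. The lower bound uses rare shocks in the manner of Bahadur and Savage (1956).

## 2 Problem setting and local innovation filters

There are $m$ clients, with gradients $h(\theta_{j,t}-\theta^\star)+\varepsilon_{j,t+1}$. Each round takes a gradient step of size $\eta$ and then mixes by $W$. After $T\le\infty$ rounds and $q\ge0$ further mixing steps, client $i$ holds $\widehat\theta_i$. For $\ell=(k,j)$ with $0\le k<T$, put

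$$\mu_k(j)=(W^{k+q+1})_{ij},\qquad c_\ell(h)=(1-\eta h)^k\mu_k(j),$$

and write $c_\ell=c_\ell(h)$, $S_2=\sum c_\ell^2$ and $b_\ell=c_\ell/\sqrt{S_2}$. Unrolling the recursion gives

$$X:=(\widehat\theta_i-\theta^\star)/\eta=\iota-\sum_\ell c_\ell\varepsilon_\ell ,$$

where $\varepsilon_\ell=\varepsilon_{j,T-k}$. The initial term $\iota$ vanishes in the stationary case $T=\infty$.

**Assumption 1 (Network and innovations).**

1. $W$ is known, symmetric and stochastic, and its positive entries are at least $w>0$.
2. The innovations are i.i.d. and centered, with law $F$, variance $\sigma^2>0$ and $\mathbb E|\varepsilon|^r\le K\sigma^r$ for some $r\ge3$.
3. The curvature lies in a known bracket $[h_-,h_+]$ with $h_->0$ and $4\eta h_+\le1$.
4. $|\iota|\le u_0\sigma\sqrt{S_2}$.

The weight condition covers lazy tori and Metropolis weights on every bounded-degree graph. Corollary 6 treats arbitrary $W$. Curvature estimates are projected onto the enlarged bracket $I=[h_-/2,2h_+]$.

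Fix a finite deterministic set $\mathcal J$ of indices, with complement $\mathcal R$. For a centered law $F'$ with variance $\sigma'^2$ and for $h'\in I$, the *hybrid reference* $G[F',h']$ is the distribution function of

$$-\sum_{\ell\in\mathcal J}c_\ell(h')\varepsilon'_\ell+\sigma'\|c_{\mathcal R}(h')\|_2Z,$$

with independent $\varepsilon'_\ell\sim F'$ and $Z\sim\mathcal N(0,1)$. We assume that, outside probability $\zeta_B$, all references in use are computed to uniform accuracy $t_B$, for example from $B$ independent simulations.

Fix $0<\alpha\le1/2$. Estimated quantiles $\widehat q_p$ give the interval $[\widehat\theta_i-\eta\widehat q_{1-\alpha/2},\widehat\theta_i-\eta\widehat q_{\alpha/2}]$. Its coverage error is at most the sum of its one-sided errors,

$$\operatorname{Err}(\widehat q)=|\mathbb P(X<\widehat q_{\alpha/2})-\alpha/2|+|\mathbb P(X>\widehat q_{1-\alpha/2})-\alpha/2|.$$

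We collect the terms that do not involve the calibration sample in

$$\mathcal T=\sum_{\ell\in\mathcal R}b_\ell^3+u_0+\lambda+t_B+\zeta_B,\qquad \lambda=e^{-\eta^{-1/3}}+e^{-\eta h_-T/2}. \tag{1}$$

Constants $c,C$ depend only on $w,r,K,h_-,h_+$ unless stated otherwise. In particular, they do not depend on $m,\eta,T,q$ or $\mathcal J$.

## 3 When communication smooths the noise

At frequency $1/s$, the weights below $s$ damp the characteristic function of the error, whatever the noise law. The damping exponent is proportional to

$$V(s)=s^{-2}\sum_{\ell:\,b_\ell\le s}b_\ell^2 .$$

**Lemma 1 (Small weights).** *Let $W$ satisfy Assumption 1, $T=\infty$ and $0<\eta h\le1/2$. For every $q\ge0$ and $0<s\le1$,*

$$V(s)\ge\frac{w}{512}\min\{s^{-2/3},(\eta h)^{-1/2}\}.$$

The proof, in Appendix A, follows the coefficient seen by a random walk on the network. In one step this coefficient keeps at least a fraction $w/2$ of its size, so it must visit every scale on its way to zero.

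Some restriction on $W$ is needed. For $W=\gamma\,\mathrm{Id}+(1-\gamma)\mathbf 1\mathbf 1^\top/m$ with $q=0$, $\gamma\to0$ and $\gamma^2m\eta\to\infty$, a single innovation carries asymptotically all the variance.

We measure estimation of the noise law in the Fourier distance of Gabetta, Toscani and Wennberg (1995). Let $\phi_F$ denote a characteristic function.

**Assumption 2 (Nuisance accuracy).** The estimate $\widehat F$ is centered with finite variance, and $\widehat h\in I$. With probability at least $1-\zeta$,

$$\sup_{u\ne0}\frac{|\phi_{\widehat F}(u)-\phi_F(u)|}{\sigma^2u^2}\le\omega,\qquad \frac{\|c(\widehat h)-c(h)\|_2}{\sqrt{S_2}}\le\delta_c .$$

Any dependence between the estimates and $X$ is allowed.

**Theorem 2 (Coverage without residual variance).** *Under Assumptions 1 and 2, let $\widetilde G$ be the computed version of $G[\widehat F,\widehat h]$ and let $\widehat q_p$ be its quantiles. Then*

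$$\operatorname{Err}(\widehat q)+\sup_{0\le p\le1}|\mathbb P\{\widetilde G(X)\le p\}-p|\le C(\omega+\delta_c+\zeta+\mathcal T).$$

Appendix B gives the proof. For comparison, put $v=\sum_{\mathcal R}b_\ell^2$ and $\beta_3=\mathbb E|\varepsilon/\sigma|^3$, and let $\omega_F\le1$ bound the Wasserstein error $\mathsf W_2(\widehat F,F)/\sigma$. The bound in LLW's Theorem 4 is a constant times

$$\beta_3v^{-3/2}\sum_{\mathcal R}b_\ell^3+v^{-1/2}(\omega_F+\delta_c+u_0)+t_B+\zeta+\zeta_B .$$

Their nuisance assumption implies ours with $\omega=3\omega_F/2$. Indeed, the values of $e^{iux}-iux$ at $x$ and $y$ differ by at most $u^2|x-y|(|x|+|y|)/2$. The Fourier distance is also at most the second-order distance of their Appendix F, whose contribution they divide by $v$.

## 4 A correction that attains the optimal rate

We now use the fresh observations of LLW's Corollary F.5: $M$ gradients at each of $x_p$, $x_p+1$ and $x_p-1$, where $x_p$ is any pilot point. From $n$ such triples, let $\widehat F_n$ be the centered empirical law of the gradients at $x_p$. Let $\widehat h_n$ be half the mean difference of the other two gradients, projected onto $I$. Both estimates depend only on fresh innovations. In this section, constants in upper bounds may also depend on $\alpha$ and on an upper bound for $\sigma$.

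**The critical shock size.** Define

$$\psi(y)=\min(y^2,y),\qquad \Psi(A)=\sum_\ell\psi(Ab_\ell),\qquad \Psi(A_M)=M,\qquad R_M=MA_M^{-r}. \tag{2}$$

The function $\Psi$ is continuous and strictly increasing, with $A\le\Psi(A)\le A^2$ for $A\ge1$. Hence

$$\sqrt M\le A_M\le M,\qquad M^{1-r}\le R_M\le M^{1-r/2}.$$

One observation of size $A\sigma$ moves the fully resampled reference by roughly $\Psi(A)/M$. Thus $A_M$ is the size at which a single shock matters, and $KR_M$ bounds the probability of seeing one among $M$ gradients.

**Correcting the level.** Let $N=\lceil3r\rceil$ and $n_0=\lfloor M/(N(N+1))\rfloor\ge1$. Form disjoint blocks $0,\dots,N$ of $Nn_0$ triples each. The Lagrange weights $\gamma_j=\prod_{1\le i\le N,\,i\ne j}j/(j-i)$ satisfy

$$\sum_{j=1}^N\gamma_j=1,\qquad\sum_{j=1}^N\gamma_jj^{-i}=0\quad(1\le i<N). \tag{3}$$

Let $Q$ be the quantile function of the hybrid reference fitted to block 0. From each block $k\ge1$, compute

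$$H_k=\sum_{j,j'=1}^N\gamma_j\gamma_{j'}\,G[\widehat F_{jn_0},\widehat h_{j'n_0}].$$

For $p\in\{\alpha/2,1-\alpha/2\}$, let $\Pi_p$ be the projection onto $U_p=[p-\alpha/4,p+\alpha/4]$, and set

$$y_0=p,\qquad y_k=\Pi_p\{y_{k-1}+p-H_k(Q(y_{k-1}))\},\qquad \check q_p=Q(y_N). \tag{4}$$

**Theorem 3 (Calibration from fresh gradients).** *Let Assumption 1 hold.*

*(i) If $r\ge4$, the quantiles of the uncorrected reference $G[\widehat F_M,\widehat h_M]$ satisfy*
$$\operatorname{Err}(\widehat q)\le C(M^{-1}+\mathcal T).$$

*(ii) Let $r\ge3$, and let $\mathcal J$ contain every index with $c_\ell(h_-/2)>\sqrt{S_2}/A_M$. Then*
$$\operatorname{Err}(\check q)\le C(R_M+\mathcal T).$$
*Moreover, if $q_p$ is the true $p$-quantile of $X$ and $\kappa=\min(1/2,1-2/r)$,*
$$\mathbb E\min\Big\{1,\frac{|\check q_p-q_p|}{\sigma\sqrt{S_2}}\Big\}\le C(M^{-\kappa}+\mathcal T). \tag{5}$$

By (5), the corrected endpoints approach those of the oracle interval. The proof is in Appendix C. The weights (3) make each $H_k$ nearly unbiased. Each step of (4) contracts by a factor of order $M^{-\kappa}$, so $N$ steps bring the recursion close enough to stationarity.

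**Budgets.** The procedure does not need the value of $A_M$. Retaining the $CM^{2r}$ largest coefficients at curvature $h_-/2$, or all of them if there are fewer, meets the condition in (ii) and gives $\sum_{\mathcal R}b_\ell^3\le M^{-r}$ (Lemma B.1). Suppose $q=0$ and the initial errors are $O(\sigma)$. Then $\mathcal T=O(M^{-r})$ as soon as

$$B\ge CM^{2r}\log M,\qquad T\ge C\eta^{-1}\log(M/\eta),\qquad \eta\le(r\log M)^{-3}.$$

**A matching lower bound.** A *rule* $\widehat q$ is any measurable function of $X$, the $3M$ fresh innovations and independent randomization. It may use the true $h$ and $\theta^\star$. A *residual rule* does not use $X$ and sees the innovations only through their differences. Gaussian, Cornish–Fisher and hybrid references fitted to centered fresh gradients are residual rules, as are their bootstrap iterations and (4).

To exclude rules that merely randomize between $\pm\infty$, we require approximate correctness for standard normal noise:

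$$\mathbb P_{\mathcal N(0,1)}\{|\widehat q/\sqrt{S_2}-\Phi^{-1}(p)|>\delta_0\}\le\delta_0. \tag{6}$$

**Theorem 4 (Lower bound).** *Let $W$ be any symmetric stochastic matrix, $\iota=0$, $p\in(0,1)\setminus\{1/2\}$, $r\ge3$ and $K>\mathbb E|Z|^r$.*

*(i) There are $c,\delta_0>0$, depending only on $p,r,K$, such that every residual rule satisfying (6) has*
$$\sup_F|\mathbb P_F(X<\widehat q)-p|\ge cR_M.$$
*The supremum is over centered laws with $1\le\sigma^2\le2$ and $\mathbb E|\varepsilon|^r\le K\sigma^r$.*

*(ii) For each $\vartheta>0$ there is $L_1=L_1(p,\vartheta)$ with the following property. If $\sum_\ell\min(A^2b_\ell^2,1)\ge\vartheta\Psi(A)$ at $A=L_1A_M$, then (i) holds for all rules, with $c,\delta_0$ also depending on $\vartheta$.*

By (5), the corrected rule satisfies (6) for large $M$ and small $\mathcal T$. It is therefore rate optimal whenever $\mathcal T=O(R_M)$.

**Corollary 5 (Consensus–local transition of the optimal rate).** *Consider the lazy nearest-neighbor torus of fixed dimension $d\ge3$, with $q=0$, $\eta T\ge1$ and $M\le\min(m,\eta^{-d/2})$. Put $\rho=\min\{1,(m\eta)^{-1}\}$. Then*

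$$R_M\asymp M^{1-rd/(d+2)}+\rho^{r/2}M^{1-r/2},$$

*and for large $M$ the lower bound holds for all rules satisfying (6).*

Appendix D proves both results. LLW state their rates for $d=3$, $\eta=1/M$, $m=M^3$ and $T\asymp M\log M$. On that path the coverage and one-sided guarantees compare as follows.

| Noise | LLW, Corollary F.5 | Uncorrected, Theorem 3(i) | Corrected, Theorem 3(ii) |
|---|---|---|---|
| $r\ge3$ moments | not covered | $M^{-1}$ if $r\ge4$ | $M^{1-3r/5}$, optimal |
| bounded | $(\log M/M)^{5/14}$ | $M^{-1}$ | any fixed power of $1/M$ |
| bounded, $C^2$ density | $(\log M/M)^{1/2}$ | $M^{-1}$ | any fixed power of $1/M$ |

All columns use the same $3M$ gradients. The last two use larger polynomial simulation budgets, and the last may need a larger constant in $T$.

A small randomization extends the upper bound to every network allowed by LLW.

**Corollary 6 (Arbitrary mixing weights).** *Drop the condition on the positive entries of $W$. Choose a deterministic $\tau$ with $0<\lambda_1\le\tau/(\sigma\sqrt{S_2})\le1/2$. Convolve every reference in (4) with $\mathcal N(0,\tau^2)$, and report $\check q_p-\tau Z$, using one independent standard normal $Z$ for both levels. Then the bound on $\operatorname{Err}$ in Theorem 3(ii) holds with $\lambda$ deleted from $\mathcal T$, and with $C$ depending on $\lambda_1$ in place of $w$.*

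## 5 Discussion

The optimal rate depends on the network only through $\Psi$. By this measure, the non-Gaussian local regime is easier to calibrate than the Gaussian consensus regime. Consensus averages over so many innovations that shocks absent from the calibration sample still contribute their full variance. In the local regime, much of that variance sits on events too rare to move a quantile.

The results concern rates. The constants are not optimized, the weights (3) grow quickly with $r$, and we have not studied finite-sample performance. Theorem 3 needs fresh gradients and a fixed level, whereas Theorem 2 needs neither. We do not determine the optimal rate for reused residuals or nonlinear objectives.

## Appendix A. Small weights and proof of Lemma 1

Write $a=1-\eta h$, $\pi_k=\|\mu_k\|_2^2$, $e_k=a^{2k}\pi_k$, $L=S_2/e_0\ge1$ and $y=s\sqrt{S_2}$. Both $\pi_k$ and $e_k$ are nonincreasing, and $V(s)=y^{-2}\sum_{c_\ell\le y}c_\ell^2$. We prove two bounds:

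$$V(s)\ge\min\{s^{-2},wL/4\}, \tag{A.1}$$

$$V(s)\ge\frac w{512}\min\Big\{\frac1{Ls^2},\frac1{s\sqrt L},\frac1{L\eta h}\Big\}. \tag{A.2}$$

The lemma follows from (A.1) if $L\ge\min\{s^{-2/3},(\eta h)^{-1/2}\}$, and from (A.2) otherwise.

**Late lags.** By the spectral theorem, $e_k=e_0\mathbb E\Gamma^k$ for a random variable $\Gamma\in[0,a^2]$. Increasing functions of $\Gamma$ are positively correlated, so

$$\sum_{l\ge k}e_l=e_0\,\mathbb E\frac{\Gamma^k}{1-\Gamma}\ge e_kL .$$

Dropping nonnegative cross terms gives $\pi_{k+1}\ge\sum_l\mu_k(l)^2\sum_jW_{lj}^2\ge w\pi_k$. Hence $e_{k+1}\ge we_k/4$.

Let $k$ be the first lag with $e_k\le y^2$. All coefficients from that lag on are at most $y$. If $k=0$, then $V(s)=s^{-2}$. Otherwise $V(s)\ge e_kL/y^2\ge wL/4$. This proves (A.1).

**Crossing a scale.** Let $\beta=\sum_j\mu_0(j)\mathbf 1\{\mu_0(j)>y\}$. If $\beta^2\le e_0/2$, the lag-zero coefficients not exceeding $y$ have squared sum at least $e_0/2$. Then $V(s)\ge1/(2Ls^2)$. We may thus assume $\beta^2>e_0/2$.

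Let $(j_k)$ be the Markov chain with transition matrix $W$ and $j_0\sim\mu_0$. Let $\tau$ be the first $k$ with $c_{k,j_k}\le y$, so that $\mathbb P(\tau\ge1)=\beta$. Almost surely $\mu_{k+1}(j_{k+1})\ge w\mu_k(j_k)$. Therefore $c_{\tau,j_\tau}\ge wy/2$ on $\{\tau\ge1\}$, and

$$V(s)=y^{-2}\sum_ka^k\,\mathbb E[c_{k,j_k};c_{k,j_k}\le y]\ge\frac w{2y}\,\mathbb E[a^\tau;\tau\ge1]. \tag{A.3}$$

Put $k_0=\lfloor1/(\eta h)\rfloor$. Since $a^{k_0}\ge1/4$, we have $S_2\ge\pi_{k_0}/(16\eta h)$. So $\mathbb E\mu_k(j_k)=\pi_k\le16\eta hS_2$ for $k\ge k_0$.

Let $k_1$ be the first $k\ge k_0$ with $a^k\le y\beta/(32\eta hS_2)$. Markov's inequality gives $\mathbb P(c_{k_1,j_{k_1}}>y)\le\beta/2$, and hence $\mathbb P(1\le\tau\le k_1)\ge\beta/2$. By minimality, $a^{k_1}\ge\min\{1/4,y\beta/(64\eta hS_2)\}$. Now (A.3) yields

$$V(s)\ge w\min\Big\{\frac\beta{16y},\frac{\beta^2}{256\eta hS_2}\Big\},$$

which implies (A.2) because $\beta^2>e_0/2$. ∎

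## Appendix B. Smoothed references and feasible coverage

In Appendices B and C, we divide innovations by $\sigma$, and we divide $X$, the references and their quantiles by $\sigma\sqrt{S_2}$. Write $\xi=\varepsilon/\sigma$ and $b_\ell(h')=c_\ell(h')/\sqrt{S_2}$. We may assume that the error terms are below a small constant and that $M$ is large, since the claims are otherwise trivial.

### B.1 Changing the curvature

**Lemma B.1.** *For $h'\in I$, $j\ge0$ and $A>0$, with $k$ the lag of $\ell$,*

$$\sum_\ell b_\ell(h')^2\ge c,\qquad\sum_\ell(1+\eta k)^jb_\ell(h')^2\le C_j,\qquad\sum_\ell\psi(Ab_\ell(h'))\le C\Psi(A).$$

*Proof.* Let $g(y)$ be $y^2$ or $y^2/(1+y)$. The latter lies between $\psi/2$ and $\psi$. Both are convex, and $z^2g(y)\le g(zy)\le zg(y)$ for $z\in[0,1]$. By Jensen's inequality and double stochasticity, $\sum_lg(A'\mu_k(l))$ is nonincreasing in $k$ for each $A'>0$.

Cut the lags into consecutive groups of length $\lceil1/(\eta h_+)\rceil$. The discount $(1-\eta h')^k$ is at least $1/16$ on the first group. It decays geometrically in the group number, uniformly on $I$. Each sum in the lemma is therefore comparable to the undiscounted sum over the first group, which does not depend on $h'$. Compare with $h'=h$. ∎

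### B.2 A Fourier envelope

Let $\mathcal F$ be the class of centered laws with variance in $[3/4,1]$ and $r$th absolute moment at most $2^rK$. Put $m_j(F')=\int_{[-A_0,A_0]}x^j\,dF'$, where $A_0=A_0(r,K)$ is so large that $m_0m_2-m_1^2\ge1/2$ on $\mathcal F$. For any law $F'$ and $|u|\le u_*:=1/(2A_0)$,

$$1-|\phi_{F'}(u)|^2=\iint\{1-\cos u(x-y)\}\,dF'\,dF'\ge\tfrac23u^2(m_0m_2-m_1^2). \tag{B.1}$$

Call a centered law of finite variance *regular* if $|\phi(u)|\le e^{-u^2/8}$ for $|u|\le u_*$. Laws in $\mathcal F$ satisfy the stronger bound $|\phi(u)|\le1-u^2/6$ there. A regular law has variance at least $1/4$, so the centered Gaussian with the same variance is regular too.

Let $G^\circ[F',h']=G[F',h']*\mathcal N(0,\lambda^2)$. This smoothing is used only in the proofs. Its characteristic function is $e^{-\lambda^2t^2/2}\prod_\ell f_\ell(t)$, where

$$f_\ell(t)=\phi_{F'}(-b_\ell(h')t)\quad(\ell\in\mathcal J),\qquad f_\ell(t)=e^{-\sigma'^2b_\ell(h')^2t^2/2}\quad(\ell\in\mathcal R).$$

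**Lemma B.2 (Envelope).** *Let $h'\in I$, and let each $\phi_\ell$ be the characteristic function of a regular law. For any set $S$ of at most $j$ indices,*

$$e^{-\lambda^2t^2/2}\prod_{\ell\notin S}|\phi_\ell(b_\ell(h')t)|\le C_j\Omega(t),\qquad \Omega(t)=e^{-c\min(|t|^{2/3},\,\eta^{-1/2})-\lambda^2t^2/4}.$$

*Moreover, $\int|t|^n\Omega(t)\,dt\le C_n$ for every $n\ge0$.*

*Proof.* Let $\beta^2$ be the sum of $b_\ell(h')^2$ extended over all lags $k\ge0$. The lags $k\ge T$ carry at most a fraction $(1-\eta h')^{2T}\le\lambda^2$ of it. Thus $\beta\asymp1$ by Lemma B.1. For $|t|\ge u_*/\beta$, Lemma 1 at curvature $h'$ gives

$$t^2\sum_{b_\ell(h')\le u_*/|t|}b_\ell(h')^2\ge c\min(|t|^{2/3},\eta^{-1/2})-\beta^2\lambda^2t^2. \tag{B.2}$$

The left side is nonnegative, so the inequality survives multiplying its right side by $\min(1,2/\beta^2)$. Now apply regularity to these indices. Omitting $S$ costs at most a factor $e^{ju_*^2/8}$. Smaller $|t|$ are absorbed in $C_j$.

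Finally, $\int|t|^n\Omega\le C_n+C_n\lambda^{-n-1}e^{-c\eta^{-1/2}}$, which is bounded because $\lambda\ge e^{-\eta^{-1/3}}$. ∎

We use three consequences. Write $\|G\|_{C^1}=\|G\|_\infty+\|G'\|_\infty$.

*Unsmoothing.* If $F'$ is regular, $G^\circ[F',h']$ has density at most $C$. So $G[F',h']$ gives mass at most $C\lambda$ to every interval of length $\lambda$. Averaging over the Gaussian shift gives

$$\|G[F',h']-G^\circ[F',h']\|_\infty\le C\lambda. \tag{B.3}$$

*Replacement.* Suppose two smoothed laws have regular factors $f_\ell$ and $\widetilde f_\ell$ at the same curvature. Telescoping the products and Fourier inversion give

$$\|G^\circ-\widetilde G^\circ\|_{C^1}\le C\int(1+|t|^{-1})\,\Omega(t)\sum_\ell|f_\ell-\widetilde f_\ell|\,dt. \tag{B.4}$$

*Differentiation.* Along a smooth path $s\mapsto(F_s,h_s)$ of regular laws and curvatures in $I$, the product rule gives, for $j\ge1$,

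$$\|\partial_s^jG^\circ\|_{C^1}\le C_j\int(1+|t|^{-1})\,\Omega(t)\sum_{\substack{j_1+\dots+j_n=j\\ n,\,j_i\ge1}}\ \prod_{i=1}^n\sum_\ell|\partial_s^{j_i}f_\ell|\,dt. \tag{B.5}$$

In each application the sums over $\ell$ converge locally uniformly, so these formulas also hold for $T=\infty$.

### B.3 Proof of Theorem 2

Write $G^\circ=G^\circ[F,h]$. Since $|\phi_F(u)-e^{-u^2/2}|\le C|u|^3$, (B.4) bounds the cost of making the factors in $\mathcal R$ Gaussian by $C\sum_{\mathcal R}b_\ell^3$. Unsmoothing costs $C\lambda$, and the bounded density controls the initial shift. Hence

$$\sup_x|\mathbb P(X\le x)-G^\circ(x)|\le C\Big(\sum_{\mathcal R}b_\ell^3+u_0+\lambda\Big). \tag{B.6}$$

Work on the event of Assumption 2, with $\omega\le1/24$. Then $\widehat F$ is regular and its variance is within $2\omega$ of one. By (B.4),

$$\|G^\circ[\widehat F,\widehat h]-G^\circ[F,\widehat h]\|_\infty\le C\omega.$$

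Next move $h'$ from $\widehat h$ to $h$ with the law fixed at $F$. Since $|\phi_F'(u)|\le|u|$, we have $|\partial_{h'}f_\ell|\le\frac12t^2|\partial_{h'}b_\ell(h')^2|$. Each $b_\ell(h')$ is monotone, so integrating (B.5) bounds this change by

$$C\sum_\ell|b_\ell(\widehat h)^2-b_\ell^2|\le C\delta_c.$$

With (B.3), we obtain $\|\widetilde G-G^\circ\|_\infty\le\delta:=C(\omega+\delta_c+\lambda)+t_B$ outside probability $\zeta+\zeta_B$. On that event, $|\widetilde G(X)-G^\circ(X)|\le\delta$ and $|G^\circ(\widehat q_p)-p|\le\delta$.

The function $G^\circ$ is deterministic, continuous and strictly increasing. Thus the law of $G^\circ(X)$ is uniform up to the error in (B.6). Both claims follow by bracketing, with no independence required. ∎

### B.4 Positivity of the density

**Lemma B.3.** *For each $x_0$ there are $c,\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $F'\in\mathcal F$, the density of $G^\circ[F',h]$ is at least $c$ on $[-x_0,x_0]$.*

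*Proof.* Otherwise there is a sequence of admissible models with $\lambda\to0$, hence $\eta\to0$, whose density minima on $[-x_0,x_0]$ tend to zero. The variances are bounded, so we may assume weak convergence. By Lemma B.2 the characteristic functions converge in $L^1$, so the densities converge uniformly. It suffices to show that the continuous limiting density is everywhere positive.

Pass to a subsequence along which the quantity $L$ of Appendix A either diverges or stays bounded. If $L\to\infty$, then $\max b_\ell^2\le C/L\to0$. The limit is a nondegenerate Gaussian by Lyapunov's theorem.

If $L$ is bounded, sort the weights in decreasing order and split the sum into odd and even ranks. Among the weights at most $s$, the squared sums of the two parts differ by at most $s^2$. Use (A.2) in place of Lemma 1 in (B.2). Every subsequential limit of either part then has characteristic function bounded by $Ce^{-c|t|}$. It therefore has a bounded real-analytic density, which is positive almost everywhere. The convolution of two such densities is continuous and everywhere positive. ∎

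## Appendix C. Fresh observations and the level recursion

We use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20). For independent centered random vectors $Y_i$, a norm or seminorm that is a countable supremum of linear functionals, and $j\ge2$,

$$\mathbb E\Big\|\sum Y_i\Big\|^j\le C_j\Big\{\Big(\mathbb E\Big\|\sum Y_i\Big\|\Big)^j+\sum\mathbb E\|Y_i\|^j\Big\}. \tag{C.1}$$

### C.1 Truncation

Take $A=\sqrt M$ for part (i) of Theorem 3 and $A=A_M$ for part (ii). Put $R=MA^{-r}\ge M^{1-r}$. Define $k_\ell(y)=e^{iy}-1-iy$ for $\ell\in\mathcal J$ and $k_\ell(y)=y^2$ for $\ell\in\mathcal R$. In both parts,

$$\sum_\ell|k_\ell(b_\ell(h')tx)|\le CM(|t|+t^2)\max\{|x|/A,\ x^2/A^2\}\qquad(h'\in I). \tag{C.2}$$

For $A=\sqrt M$, this follows from $|k_\ell(y)|\le y^2$. For $A=A_M$, use Lemma B.1 together with $|k_\ell(y)|\le2\psi(|y|)$ on $\mathcal J$ and $\psi(zy)\le\max(z,z^2)\psi(y)$. On $\mathcal R$, the retention condition gives $A^2b_\ell(h')^2=\psi(Ab_\ell(h'))$.

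Let $F^\dagger$ be the law of $\xi\mathbf 1\{|\xi|\le A\}$ after centering. The subtracted mean has size at most $KA^{1-r}\le KR$. For large $M$, the law $F^\dagger$ belongs to $\mathcal F$ and is supported in $[-2A,2A]$.

By (C.2) and $\mathbb E\xi^2\mathbf 1\{|\xi|>A\}\le KA^{2-r}$, the factors under $F$ and $F^\dagger$ differ in total by at most $CR(|t|+t^2)$. From now on write $G^\circ=G^\circ[F^\dagger,h]$. Then (B.4) and (B.6) give

$$\sup_x|\mathbb P(X\le x)-G^\circ(x)|\le C(R+\mathcal T). \tag{C.3}$$

Outside probability $KR$, no innovation at $x_p$ is truncated. Empirical centering removes constant shifts. At a cost $KR$, we may thus assume that these innovations are drawn from $F^\dagger$.

### C.2 Expansion in the empirical law

Let $F_n$ be the uncentered empirical law of $n$ draws $\xi_i$ from $F^\dagger$, where $cM\le n\le M$. For a signed measure $\nu$, set

$$\|\nu\|=\Big|\int x\,d\nu\Big|+\sum_{j=0}^2|m_j(\nu)|+\sup_{h'\in I,\ t\ne0}\frac1{|t|+t^2}\sum_\ell\Big|\int k_\ell(b_\ell(h')tx)\,d\nu(x)\Big|,$$

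and let $\delta_n=\|F_n-F^\dagger\|$.

**Lemma C.1 (Sampling error).** *We have $\mathbb E\delta_n\le CM^{-\kappa}$ and $\mathbb E\delta_n^N\le CR$. If $r\ge4$, then also $\mathbb E\delta_n^2\le C/M$.*

*Proof.* The first two terms of $\delta_n$ are $O(n^{-1/2})$ in $L^2$. The functions $k_\ell(y)/y^2$ are bounded and have bounded variation on $\mathbb R$. Integration by parts and Lemma B.1 therefore bound the last term by

$$C\sup_z\Big|\int_{(-\infty,z]}x^2\,d(F_n-F^\dagger)\Big|.$$

By symmetrization and Lévy's maximal inequality, the $j$th moment of this supremum is at most $Cn^{-j}\mathbb E(\sum\xi_i^4)^{j/2}$ for $j=1,2$. This gives the first and last claims, using $(\sum\xi_i^4)^{1/2}\le(\sum|\xi_i|^r)^{2/r}$ when $r<4$.

By (C.2), the point mass at $\xi_i$ minus $F^\dagger$ has seminorm at most $CM(1+|\xi_i|)/A$. Since $(1+|\xi_i|)/A\le3$ and $N\ge r$, (C.1) gives

$$\mathbb E\delta_n^N\le C(M^{-\kappa N}+MA^{-r}).$$

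Finally, $\kappa\ge1/3$, so $\kappa N\ge r$. ∎

**Lemma C.2 (Law expansion).** *There is $\delta_*>0$ such that the following hold for every $h'\in I$.*

*(a) If $\delta_n\le\delta_*$, then $\widehat F_n$ is regular and $\|G^\circ[\widehat F_n,h']-G^\circ[F^\dagger,h']\|_{C^1}\le C\delta_n$.*

*(b) For $2\le J\le N$, uniformly in $x$,*
$$\mathbb E\,G^\circ[\widehat F_n,h'](x)=G^\circ[F^\dagger,h'](x)+\sum_{i=1}^{J-2}a_i(x,h')n^{-i}+O(\mathbb E\delta_n^J),$$
*where the $a_i$ do not depend on $n$.*

*Proof.* Put $\nu=F_n-F^\dagger$ and $\bar\xi=\int x\,d\nu$. For $s\in[0,1]$, let $F_s$ be the centered version of the probability law $F^\dagger+s\nu$. By (B.1), every $F_s$ is regular if $\delta_n\le\delta_*$ and $\delta_*\le1$ is small enough.

Write $u=-b_\ell(h')t$, $z=iu\bar\xi$ and $\Delta_\ell=\int k_\ell(ux)\,d\nu$. With $\sigma_\dagger^2$ the variance of $F^\dagger$, the factors along the path are

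$$f_\ell=\begin{cases}e^{-sz}\{\phi_{F^\dagger}(u)+s(z+\Delta_\ell)\},&\ell\in\mathcal J,\\[2pt] \exp\{-(\sigma_\dagger^2u^2+s\Delta_\ell-s^2\bar\xi^2u^2)/2\},&\ell\in\mathcal R.\end{cases}$$

For $\ell\in\mathcal J$,

$$\partial_sf_\ell=e^{-sz}\big[z\{1-\phi_{F^\dagger}(u)-s(z+\Delta_\ell)\}+\Delta_\ell\big],$$

$$\partial_s^jf_\ell=(-z)^jf_\ell+j(-z)^{j-1}e^{-sz}(z+\Delta_\ell).$$

Here $|1-\phi_{F^\dagger}(u)|\le|u|$ and $|f_\ell|\le1$. Use the first formula for $j=1$ and the second for $j\ge2$, and differentiate the Gaussian factors directly. Every term then contains a factor bounded by $\delta_nu^2$ or $|\Delta_\ell|$. Since $\sum_\ell u^2\le Ct^2$ and $\sum_\ell|\Delta_\ell|\le\delta_n(|t|+t^2)$,

$$\sum_\ell|\partial_s^jf_\ell|\le C_j\delta_n^j|t|(1+|t|)^{2j}.$$

By (B.5), $\|\partial_s^jG^\circ[F_s,h']\|_{C^1}\le C_j\delta_n^j$. This proves (a).

Let $L_j(\nu)$ be the $j$th Taylor coefficient at $s=0$. The formulas above show that it is the diagonal of a $j$-linear form in $\nu$. By homogeneity, $|L_j(\nu)|\le C\delta_n^j$ for every sample. Hence

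$$\Big|G^\circ[\widehat F_n,h'](x)-\sum_{j<J}L_j(\nu)\Big|\le C\delta_n^J$$

for every sample. This is Taylor's theorem when $\delta_n\le\delta_*$, and the triangle inequality otherwise.

Expand $L_j(\nu)$, $j\ge1$, as $n^{-j}$ times a sum over $j$-tuples of observations. A tuple in which some index appears only once has mean zero. Each remaining pattern has $l\le j/2$ distinct indices and occurs $n(n-1)\cdots(n-l+1)$ times. So $\mathbb EL_j$ is a polynomial in $1/n$ of degree at most $j-1$ with no constant term. This proves (b). ∎

### C.3 Expansion in the curvature

Let $r_0=\lfloor r\rfloor$. To reach the order $M^{1-r}$, we need twice as many derivatives as there are moments.

**Lemma C.3 (Curvature derivatives).** *For $h'\in I$ and $1\le j\le2r_0$,*

$$|\partial_{h'}^jG^\circ[F^\dagger,h'](x)|\le C(1+|x|)^{r_0},\qquad\|\partial_{h'}G^\circ[F^\dagger,h']\|_{C^1}\le C.$$

*Proof.* All derivatives exist because $F^\dagger$ has bounded support. For an index $\ell$ at lag $k$,

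$$\partial_{h'}f_\ell=-\frac{\eta k}{1-\eta h'}\,t\,\partial_tf_\ell,\qquad|\partial_t^if_\ell|\le Cb_\ell(h')^2(1+|t|)\quad(1\le i\le r_0). \tag{C.4}$$

The second claim follows from (C.4), (B.5) and Lemma B.1.

For the first, differentiate the inversion formula $j$ times using (C.4). The result is a sum, over distinct indices $\ell_1,\dots,\ell_n$ and positive orders with $i_1+\dots+i_n\le j$, of integrals

$$\int t^{i_1+\dots+i_n-1}e^{-itx-\lambda^2t^2/2}\prod_{a=1}^n\partial_t^{i_a}f_{\ell_a}\prod_{\text{other }\ell}f_\ell\,dt .$$

The coefficient of each integral is at most $C\prod_a(1+\eta k_a)^j$, where $k_a$ is the lag of $\ell_a$.

At most one order, say $i_1$, exceeds $r_0$. In that case, integrate by parts $i_1-r_0$ times to lower it to $r_0$. The Gaussian factor kills the boundary terms. The total order on all other $f_\ell$ is then at most $(2r_0-i_1)+(i_1-r_0)=r_0$. Derivatives of the exponential contribute at most $C(1+|x|)^{r_0}$ times a polynomial in $|t|$.

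Now (C.4) applies to every differentiated factor, and Lemma B.2 applies to the rest. The sums over indices are bounded by Lemma B.1. ∎

The estimate $\widehat h_n$ is the projection of $h$ plus the mean of $n$ centered i.i.d. variables with bounded $r$th moment. Truncate these variables at $M$, recenter them, and call their mean $\bar d_n$. Outside probability $CM^{1-r}$, this changes $\widehat h_n$ by at most $CM^{1-r}$. By (C.1),

$$\mathbb E|\bar d_n|^{2r_0}\le C(M^{-r_0}+M^{1-r})\le CR .$$

Since $\widehat h_n$ is bounded and $N\ge2r_0$,

$$\mathbb E|\widehat h_n-h|^2\le C/M,\qquad\mathbb E|\widehat h_n-h|^N\le CR. \tag{C.5}$$

For $|x|\le x_0$, Lemma C.3 gives a Taylor expansion in $\bar d_n$ with remainder $O(|\bar d_n|^{2r_0})$. The remainder bound also holds when the projection is active, because then $|\bar d_n|\ge h_-/2$. As before, $\mathbb E\bar d_n^{\,j}$ is a polynomial in $1/n$ of degree at most $j-1$ with no constant term. Therefore

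$$\mathbb E\,G^\circ[F^\dagger,\widehat h_n](x)=G^\circ(x)+\sum_{i=1}^{2r_0-2}a_i'(x)n^{-i}+O(R), \tag{C.6}$$

with $a_i'$ independent of $n$. Stopping the expansion at second order gives $G^\circ(x)+O(1/M)$.

### C.4 Proof of Theorem 3(ii)

**An ideal recursion.** By Chebyshev's inequality, choose $x_0=x_0(\alpha)$ so that $G^\circ$ has mass less than $\alpha/8$ outside $[-x_0+1,x_0-1]$. For block $k$, define

$$D_k=\sum_{j=1}^N\big(\delta_{jn_0}+|\widehat h_{jn_0}-h|\big).$$

The $D_k$ are i.i.d. By Lemma C.1 and (C.5), $\mathbb ED_k\le CM^{-\kappa}$ and $\mathbb ED_k^N\le CR$. Fix a small constant $D_*\le\delta_*$, so that $\mathbb P(D_k>D_*)\le CR$.

Let $H_0^\circ$ be the smoothed reference of block 0. For $k\ge1$, let $H_k^\circ$ be $H_k$ with every reference replaced by its exact smoothed version. For each $k\ge0$, redefine $H_k^\circ=G^\circ$ on $\{D_k>D_*\}$. Lemmas C.2(a) and C.3 give

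$$\|H_k^\circ-G^\circ\|_{C^1}\le C\min(D_k,D_*). \tag{C.7}$$

The law sample and the curvature sample are independent. Condition on the latter and apply Lemma C.2(b) with $J=N$. By (3), summing against $\gamma_j$ cancels its polynomial terms. Summing against $\gamma_{j'}$ then cancels those of (C.6). The redefinition costs $O(R)$, because $H_k^\circ$ is bounded. Hence

$$|\mathbb EH_k^\circ(x)-G^\circ(x)|\le CR\qquad(|x|\le x_0,\ k\ge1). \tag{C.8}$$

Let $Q^\circ=(H_0^\circ)^{-1}$. For small $D_*$, (C.7) and Lemma B.3 show that $Q^\circ(U_p)\subset[-x_0,x_0]$ and that $(H_0^\circ)'\ge c$ on this interval. For $k\ge1$, define

$$\Theta_k(y)=y+p-H_k^\circ(Q^\circ(y))=p+(H_0^\circ-H_k^\circ)(Q^\circ(y)).$$

By (C.7), $\Theta_k$ maps $U_p$ into itself and has Lipschitz constant at most $C(D_0+D_k)$. Add an independent block $N+1$ for the analysis, and let $y_k^\circ=\Theta_k\circ\dots\circ\Theta_1(p)$.

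**Near stationarity.** We use the shift coupling for iterated random maps (Diaconis and Freedman, 1999). Given block 0, the maps $\Theta_k$ are i.i.d. So $y_N^\circ$ has the same law as $\Theta_{N+1}\circ\dots\circ\Theta_2(p)$, while $y_{N+1}^\circ$ is that same composition evaluated at $\Theta_1(p)$. By Hölder's inequality,

$$|\mathbb Ey_{N+1}^\circ-\mathbb Ey_N^\circ|\le C\,\mathbb E\prod_{k=2}^{N+1}(D_0+D_k)\le C\,\mathbb ED_0^N\le CR.$$

On the other hand, block $N+1$ is independent of $Q^\circ(y_N^\circ)$, so (C.8) gives

$$\mathbb Ey_{N+1}^\circ-\mathbb Ey_N^\circ=p-\mathbb EG^\circ(Q^\circ(y_N^\circ))+O(R).$$

Consequently,

$$|\mathbb EG^\circ(Q^\circ(y_N^\circ))-p|\le CR. \tag{C.9}$$

**The computed recursion.** By (B.3), outside probability $CR+\zeta_B$, every computed function is uniformly within $\delta=C(t_B+\lambda)$ of its ideal version. On this event, $|H_0^\circ(Q(y))-y|\le\delta$. The density lower bound then gives $|Q-Q^\circ|\le C\delta$ on $U_p$.

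The ideal maps are uniformly Lipschitz, and $\Pi_p$ is nonexpansive and fixes the ideal iterates. Induction over the $N$ steps gives $|\check q_p-Q^\circ(y_N^\circ)|\le C\delta$. With (C.9),

$$|\mathbb EG^\circ(\check q_p)-p|\le C(R+\mathcal T).$$

Since $\check q_p$ is independent of $X$ and $G^\circ$ is continuous, (C.3) turns this into the bound on both one-sided errors.

For (5), note that (C.7) gives $|G^\circ(Q^\circ(y_N^\circ))-p|\le C(D_0+D_N)$, and (C.3) gives $|G^\circ(q_p)-p|\le C(R+\mathcal T)$. In particular $|q_p|\le x_0-1$. Lemma B.3 therefore yields $\min(1,|x-q_p|)\le C|G^\circ(x)-G^\circ(q_p)|$ for all $x$. Take $x=\check q_p$ and use $R\le M^{-\kappa}$. ∎

### C.5 Proofs of Theorem 3(i) and Corollary 6

For Theorem 3(i), $R=M^{1-r/2}\le1/M$. Define $H_0^\circ$ as above from the whole sample, with $D_0=\delta_M+|\widehat h_M-h|$. Then $\mathbb ED_0^2\le C/M$. Lemma C.2(b) with $J=2$ and the second-order version of (C.6) give $\mathbb EH_0^\circ=G^\circ+O(1/M)$ on $[-x_0,x_0]$.

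Let $q^\circ=(G^\circ)^{-1}(p)$. By (C.7) and Lemma B.3, $|Q^\circ(p)-q^\circ|\le CD_0$. Using (C.7) again,

$$G^\circ(Q^\circ(p))-p=(G^\circ-H_0^\circ)(Q^\circ(p))=(G^\circ-H_0^\circ)(q^\circ)+O(D_0^2).$$

The expectation is $O(1/M)$. Pass to the computed quantile and apply (C.3) as before. ∎

For Corollary 6, repeat the proof of part (ii) for the statistic $X+\tau Z$, with $\lambda$ redefined as $\tau/(\sigma\sqrt{S_2})$. The weight condition entered only through Lemmas B.2 and B.3. The first now holds trivially with $\Omega(t)=e^{-\lambda_1^2t^2/2}$. The second follows from Chebyshev's inequality and the Gaussian convolution. The smoothed references are the ones actually used, so no unsmoothing error arises. ∎

## Appendix D. Rare shocks and torus rates

### D.1 Proof of Theorem 4

Take $p>1/2$ and $z_p=\Phi^{-1}(p)>0$. For $p<1/2$, reverse the sign of the shock and the direction of the inequalities. Let $A=L_1A_M$ and $\pi=c_0A^{-r}$, with $L_1\ge1$ and $c_0\le1/2$ chosen below.

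**Two noise laws.** We compare standard normal noise with the law of $Z+\chi$. With independent $\beta\sim\operatorname{Bernoulli}(\pi)$ and $Z'\sim\mathcal N(0,1)$, take

$$\chi=A(\beta-\pi)\ \text{ in (i)},\qquad\chi=A\beta Z'\ \text{ in (ii)}.$$

In both cases $\mathbb E\chi=0$, $\mathbb E\chi^2\le\pi A^2$ and $\mathbb E|\chi|^r\le C_rc_0$. Both laws are admissible for small $c_0$.

With probability at least $1-3M\pi$, no fresh innovation contains a shock. The two samples then have the same differences in (i) and are identical in (ii).

Let $\varrho(x)$ be the probability of $\{X<\widehat q\}$ given $X=x\sqrt{S_2}$, when the fresh innovations are standard normal. Put $f(y)=\mathbb E\varrho(Z-y)$. Each derivative of $f$ is bounded by a universal constant. Up to an error of at most $3M\pi$, the probabilities of $\{X<\widehat q\}$ under the two laws differ by

$$\Delta=\mathbb Ef\Big(\sum_\ell b_\ell\chi_\ell\Big)-f(0).$$

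The operators $T_\ell g=\mathbb Eg(\cdot+b_\ell\chi)$ are commuting contractions that commute with differentiation. They satisfy $\|T_\ell g-g\|_\infty\le\frac12\pi A^2b_\ell^2\|g''\|_\infty$. Telescoping their product twice gives

$$\Big|\Delta-\sum_\ell\{T_\ell f(0)-f(0)\}\Big|\le C\pi^2A^4\le Cc_0\pi\Psi(A), \tag{D.1}$$

where the last step uses $r\ge3$ and $\Psi(A)\ge A$. We claim that, for small $\delta_0$,

$$\sum_\ell\{T_\ell f(0)-f(0)\}\le-c_1\pi\Psi(A)+C\pi^2A^2, \tag{D.2}$$

with $c_1>0$ depending only on $p$, and on $\vartheta$ in (ii).

**Residual rules.** Here $f(y)=\mathbb E\Phi(\widehat x+y)$ with $\widehat x=\widehat q/\sqrt{S_2}$. For $y\ge0$, the quantity $\Phi(x+y)-\Phi(x)-y\Phi'(x)$ has absolute value at most $\psi(y)$. It is at most $-c\psi(y)$ for $x\in[z_p/2,3z_p/2]$, because $\Phi''<0$ on $(0,\infty)$. For small $\delta_0$, (6) therefore gives

$$g(y):=f(y)-f(0)-yf'(0)\le-c\psi(y)\qquad(y\ge0).$$

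Since $T_\ell f(0)-f(0)=\pi g((1-\pi)Ab_\ell)+O(\pi^2A^2b_\ell^2)$, (D.2) follows.

**All rules.** Now $T_\ell f(0)-f(0)=\pi g(Ab_\ell)$, with

$$g(y)=\mathbb Ef(yZ')-f(0)=y^2\int_0^1(1-s)\,\mathbb E\{Z'^2f''(syZ')\}\,ds.$$

By (6), $\mathbb E|\varrho(Z)-\mathbf 1\{Z<z_p\}|\le2\delta_0$. As $\delta_0\to0$, $f''$ thus converges to $\Phi''(z_p+\cdot)$, boundedly, locally uniformly, and uniformly over rules. For the limiting function,

$$g(y)=\Phi\big(z_p/\sqrt{1+y^2}\big)-p\le-2c_p\min(y^2,1)$$

for some $0<c_p\le1$. Given $L_2\ge1$, we can therefore choose $\delta_0$ so that $g(y)\le-c_p\min(y^2,1)$ on $[0,L_2]$. Since $g\le1$ everywhere,

$$g(y)\le-c_p\min(y^2,1)+2\psi(y)/L_2\qquad(y\ge0).$$

Taking $L_2=\max\{1,4/(c_p\vartheta)\}$ proves (D.2) with $c_1=c_p\vartheta/2$.

**Conclusion.** For small $c_0$, (D.1) and (D.2) give $|\Delta|\ge c_1\pi\Psi(A)/2$. Since $\Psi(A)/A$ is nondecreasing, $\Psi(A)\ge L_1M$. Take $L_1=\max(1,12/c_1)$. The two probabilities then differ by at least $3M\pi=3c_0L_1^{-r}R_M$. One of them is at least half that far from $p$. ∎

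### D.2 Proof of Corollary 5

We use the following heat-kernel bound from LLW (Lemma D.2 and the proof of Proposition D.3). On lazy tori, $\mu_k(j)\le u_{kj}+C_d/m$, where the $n$th largest of the numbers $u_{kj}\ge0$ is at most $C_dn^{-d/(d+2)}$. Together with $\mu_0(i)=1/2$ and $\|\mu_k\|_2^2\ge1/m$, this gives $S_2\asymp1+(m\eta)^{-1}$. We show that

$$\Psi(A)\asymp A^{1+2/d}+\rho A^2\qquad(1\le A\le M). \tag{D.3}$$

For the upper bound, use $\psi(x+y)\le4\psi(x)+4\psi(y)$ and $1/2<d/(d+2)<1$:

$$\Psi(A)\le C\sum_{n\ge1}\psi(An^{-d/(d+2)})+\frac{CA^2}{m\eta S_2}\le C(A^{1+2/d}+\rho A^2).$$

For the lower bound, apply Jensen's inequality to $y^2/(1+y)\asymp\psi(y)$. Since $A\le m$, each lag $k<1/\eta$ contributes at least $cA^2/(mS_2)$. Thus $\Psi(A)\ge c\rho A^2$, which settles the case $m\eta\le1$.

If $m\eta>1$, then $S_2\asymp1$. For each lag $k<A^{2/d}\le1/\eta$, Chebyshev's inequality places half the mass of $\mu_k$ on at most $CA$ sites. By Jensen's inequality on those sites, the lag contributes at least $cA$. Summing over these lags completes (D.3).

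It follows that $A_M\asymp\min\{M^{d/(d+2)},(M/\rho)^{1/2}\}$, which gives the formula for $R_M$.

Finally, $\psi(y)-L\psi(y/L)\le L\min(y^2,1)$ for $L\ge1$. By (D.3), a large constant $L$ satisfies $L\Psi(A/L)\le\Psi(A)/2$ whenever $L\le A\le M$. On this range,

$$\sum_\ell\min(A^2b_\ell^2,1)\ge\Psi(A)/(2L).$$

For large $M$ the range contains $L_1A_M$, so Theorem 4(ii) applies with $\vartheta=1/(2L)$. ∎
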